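# THE RANDOM WALK METROPOLIS IS ORDER OPTIMAL AMONG GRADIENT-FREE SAMPLERS FOR WELL-CONDITIONED LOG-CONCAVE TARGETS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal scaling theory identifies the best random walk Metropolis algorithm, but it does not say whether a different use of the same density evaluations could do much better. We answer this question, up to constant factors, for smooth strongly log-concave targets on $\mathbb R^d$ with known mode and fixed condition number $\kappa>1$. In the worst case, any algorithm which accesses the target only through values of its unnormalised density needs order $d\log d$ evaluations for one approximate draw. It needs order $d(m+\log d)$ evaluations for an effective sample size $m\ge4$ which is at most polynomial in $d$. The random walk Metropolis attains both orders. For centred Gaussian targets we also find the dependence on the condition number: order $d\sqrt\kappa\log d$ evaluations are necessary and sufficient when $\kappa$ is bounded away from 1 and at most $d^{1/20}$.

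*Keywords:* Random walk Metropolis; optimal scaling; query complexity; gradient-free sampling

2020 Mathematics Subject Classification: Primary 65C05; Secondary 60B20, 68Q17

## 1. Introduction

Let $\pi\propto e^{-V}$ be a probability density on $\mathbb R^d$. From the current position $x$, the *random walk Metropolis* (RWM) proposes $x^*=x+\sigma Z$, with $Z\sim N(0,I)$, and moves there with probability $1\wedge e^{V(x)-V(x^*)}$. Each iteration needs one value of $V$ and no derivatives. For a wide range of high-dimensional targets the best scale $\sigma$ is of order $d^{-1/2}$, and about $0.234$ of the proposals are then accepted.

Even at this scale the algorithm appears wasteful. It chooses directions blindly, rejects three proposals in four, and forgets nearly every value that it has computed. One could instead estimate gradients, carry momentum, learn a preconditioner or fit a surrogate to all past evaluations. Comparing one scale with another cannot show how much such methods might gain.

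In this article we compare the RWM with *all* algorithms which access the target through values of $V$. The comparison is made in the worst case over smooth strongly log-concave targets with known mode and fixed condition number. We prove that no algorithm improves on the RWM by more than a constant factor. This applies both to the burn-in, which is of order $d\log d$, and to the cost of order $d$ for each of polynomially many effective samples.

### 1.1. Existing results for the cost of gradient-free sampling

The 0.234 rule was derived for product targets in [12]. Sherlock [13] replaced the product form by conditions on the gradient and the Hessian which do not depend on the orientation of the axes; see also [17]. That invariance is our starting point. Under the conditions of [13], a step in a random direction feels only the trace of the Hessian. We take a Hessian whose trace is essentially known and whose orientation is uniformly random, and ask how quickly an adaptive algorithm can exploit the rest of it.

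Andrieu, Lee, Power and Wang [1] proved that the RWM has a spectral gap of order at least $1/(\kappa d)$ and mixes in $O(\kappa d\log(\kappa d))$ iterations from a simple initial law. These are the upper bounds that we use; our contribution is the matching lower bounds. Limits on the gain from multiple proposals were obtained in [10], and gradient-free samplers suited to parallel computation in [11]. Both concern particular families of algorithms.

Lower bounds against all algorithms are known when each query returns the whole gradient. Chewi, de Dios Pont, Li, Lu and Narayanan [5] showed that centred Gaussian targets require order $\sqrt\kappa\log d$ gradient queries for $\kappa\le d^{1/5-\delta}$, and Zhou and Suzuki [19] extended the range of $\kappa$. General log-concave targets with constant condition number require more than any power of $\log d$ such queries [20]. For fixed $\kappa$ these bounds are far below $d$. They cannot simply be multiplied by $d$, since an algorithm with $d$ scalar queries may adapt after each of them and need never assemble a gradient.

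Lower bounds for *optimisation* from exact function values have been obtained recently in [8], [16] and [18]. They measure the difficulty of locating the mode. We follow [5] in giving the mode to the algorithm, so that only the difficulty of sampling remains. We know of no earlier lower bound in this setting which is superlinear in $d$ at fixed $\kappa$.

### 1.2. Outline of this article

Section 2 defines the targets, the algorithms and the measures of accuracy. The two theorems are stated in Section 3. Section 4 constructs the targets which force the lower bounds, and Section 5 discusses what the results do and do not imply. The proofs are in Appendix A.

## 2. Notation

### 2.1. Targets

The Euclidean norm of a vector and the operator norm of a matrix are written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For symmetric matrices, $\langle A,B\rangle:=\operatorname{tr}(AB)$. We put $\hat x:=x/\|x\|$, and take $\hat 0$ to be a fixed unit vector.

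Let $\mathcal C_d(\kappa)$ be the class of targets $\pi\propto e^{-V}$ for which $V(0)=0$, $\nabla V(0)=0$, and both
$$V(x)-\tfrac12\|x\|^2\qquad\text{and}\qquad\tfrac12\kappa\|x\|^2-V(x)$$
are convex. The subclass $\mathcal G_d(\kappa)$ consists of the centred Gaussian targets, for which $V(x)=\frac12x^\top Hx$ with $I\preceq H\preceq\kappa I$.

### 2.2. Algorithms

An *algorithm with $k$ evaluations* knows $d$ and $\kappa$ and has a random seed. For $j=1,\dots,k$ it chooses $y_j\in\mathbb R^d$ and receives the exact value $V(y_j)$. Each $y_j$, and the final output, may be any measurable function of the seed and the answers already received. Memory and computation are unrestricted, and no Markov property or reversibility is assumed.

For Gaussian targets we also allow *linear queries*, in which the algorithm chooses a symmetric matrix $M$ and receives $\langle H,M\rangle$. An evaluation of $V$ is the case $M=\frac12yy^\top$. A directional derivative is also one linear query, and an exact Gibbs or hit-and-run update needs two.

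### 2.3. Accuracy and effective sample size

If the output is a single point, its error is the total variation distance between its law and $\pi$.

The output may instead be a finitely supported random probability measure $\mu$, such as the empirical measure of a chain after burn-in. We say that it has *effective sample size $m$* if
$$\mathbb E[(\mu f-\pi f)^2]\le\frac1m\qquad\text{for every measurable } f \text{ with } |f|\le1. \tag{1}$$
The empirical measure of $m$ independent draws satisfies (1). Let $Q_d(\kappa,m)$ be the least $k$ for which some algorithm with $k$ evaluations satisfies (1) on every target in $\mathcal C_d(\kappa)$.

## 3. Theoretical results

### 3.1. Optimality of the random walk Metropolis

**Theorem 1.** *Fix $\kappa>1$.*

(a) *For each fixed $\varepsilon\in(0,1)$, the least number of evaluations which suffices to produce a point with error at most $\varepsilon$ on every target in $\mathcal C_d(\kappa)$ is of order $d\log d$ as $d\to\infty$.*

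(b) *For each integer $p\ge1$ there are constants $0<c<C<\infty$, depending on $\kappa$ and $p$, such that, for all large $d$ and all $4\le m\le d^p$,*
$$c\,d(m+\log d)\le Q_d(\kappa,m)\le C\,d(m+\log d).$$

*In both parts the optimal order is attained by the RWM started from $N(0,\kappa^{-1}I)$ with $\sigma=\ell d^{-1/2}$, uniformly for $\ell$ in any compact subset of $(0,\infty)$.*

**Remark 1.** For Gaussian proposals, the scale recommended in [13, Theorem 2] is $\sigma\approx2.38\,\tilde H^{-1/2}$, where $\tilde H$ is the expected trace of the Hessian of $V$. On $\mathcal C_d(\kappa)$ we have $d\le\tilde H\le\kappa d$, so this scale is covered by Theorem 1.

### 3.2. Gaussian targets and stronger queries

The term $d\log d$ comes from the following theorem. It allows linear queries and a growing condition number, and shows that an algorithm with too few queries fails almost completely.

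**Theorem 2.** *For each $\kappa_0>1$ there are a constant $c>0$ and a sequence $\varepsilon_d\to0$ with the following property. If $\kappa_0\le\kappa\le d^{1/20}$, then every algorithm which makes at most*
$$c\,d\sqrt\kappa\log d$$
*linear queries has error at least $1-\varepsilon_d$ on some target in $\mathcal G_d(\kappa)$.*

**Corollary 1.** *Fix $\kappa_0>1$ and $\varepsilon\in(0,1)$. Uniformly for $\kappa_0\le\kappa\le d^{1/20}$, the least number of evaluations which suffices for error at most $\varepsilon$ on $\mathcal G_d(\kappa)$ is of order $d\sqrt\kappa\log d$ as $d\to\infty$.*

**Remark 2.** A gradient consists of $d$ linear queries. Within its range of $\kappa$, Theorem 2 therefore contains the bound of order $\sqrt\kappa\log d$ in [5], by a different proof.

## 4. Example

Let $G$ be a standard Gaussian element of the Euclidean space of symmetric $d\times d$ matrices, and put $W:=(2/d)^{1/2}G$. The spectrum of $W$ is concentrated near $[-2,2]$; by [6, Theorem II.11],
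$$\mathbb P(\|W\|>2+t)\le2e^{-dt^2/4},\qquad t\ge0. \tag{2}$$
Deformations of this ensemble have been used for gradient-query lower bounds in optimisation [14].

Let $\kappa_0\le\kappa\le d^{1/20}$, and define $\lambda=\lambda(\kappa)\in(0,1)$ by
$$\Big(\frac{1+\lambda}{1-\lambda}\Big)^2\,\frac{2+\lambda}{2-\lambda}=\kappa.$$
Then $\lambda$ increases with $\kappa$, and
$$1\le\kappa(1-\lambda)^2\le12. \tag{3}$$
Set
$$A:=(1+\lambda^2)I-\lambda W,\qquad H:=\frac{A}{(1-\lambda)^2(1-\lambda/2)},\qquad\Omega:=\{\|W\|\le2+\tfrac12(1-\lambda)^2\}.$$
By (2) and (3), $\mathbb P(\Omega)\to1$. On $\Omega$ the eigenvalues of $A$ lie between $(1-\lambda)^2(1-\lambda/2)$ and $(1+\lambda)^2(1+\lambda/2)$, so $\pi_W:=N(0,H^{-1})$ belongs to $\mathcal G_d(\kappa)$. A linear query of $H$ is equivalent to a linear query of $W$, and we let the algorithm run whether or not $\Omega$ occurs.

These targets satisfy Conditions 1–3 of [13], so the 0.234 rule applies to them. Indeed, the Hessian is constant, its largest eigenvalue is at most $\kappa/d$ times its trace, and $\|\nabla V(X)\|^2$ has mean $\operatorname{tr}H$ and variance at most $2\kappa\operatorname{tr}H$.

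*A test for genuine samples.* Define the Chebyshev polynomials of $W$ by
$$U_0=I,\qquad U_1=W,\qquad U_{n+1}=WU_n-U_{n-1}.$$
Put
$$N:=\Big\lceil\frac{\log d}{1-\lambda}\Big\rceil,\qquad\delta:=d^{-1/5},\qquad S_W:=\Big\{x:\ \sum_{n=1}^N|\hat x^\top U_n\hat x-\lambda^n|\le\delta\Big\}.$$
In the next two propositions the convergence is uniform in $\kappa$ and in the algorithm.

**Proposition 1.** *As $d\to\infty$, $\mathbb E[\mathbf 1_\Omega\,\pi_W(S_W)]\to1$.*

**Proposition 2.** *Let $c:=10^{-5}\lambda(\kappa_0)^5$. If $X$ is the output of an algorithm which makes at most $c\,d\sqrt\kappa\log d$ linear queries, then $\mathbb P(X\in S_W)\to0$.*

The idea behind Proposition 2 is as follows. For $x\in S_W$, the generating function $\sum_{n\le N}z^n\hat x^\top U_n\hat x$ is close to $(1-\lambda z)^{-1}$ on the disc $|z|\le\lambda$. This function has a pole at $1/\lambda$. For a point computed from $\tau d$ queries, we show that the generating function is also close to an entire function whose logarithmic growth is proportional to $\tau$. Both errors are negative powers of $d$. By Hadamard's three circles theorem, the two approximations are compatible only if $\tau$ is at least of order $\sqrt\kappa\log d$.

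### 4.1. Extension

A Gaussian target can be identified with $O(d^2)$ evaluations, so it cannot give Theorem 1(b) when $m$ is much larger than $d$. For that purpose we replace the matrix by a tensor.

Fix $\kappa>1$ and $p\ge1$, and let $J$ be standard Gaussian in $(\mathbb R^d)^{\otimes2p}$. Define
$$\varphi(x):=\hat x^{\otimes2p},\qquad h(x):=d^{-1/2}\langle J,\varphi(x)\rangle,\qquad V(x):=\tfrac12\sqrt\kappa\,\|x\|^2e^{-2\beta h(x)}, \tag{4}$$
where $\beta>0$ is a small constant depending only on $\kappa$ and $p$. These targets give the following bound.

**Proposition 3.** *There are $c>0$ and $m_0$, depending on $\kappa$ and $p$, such that $Q_d(\kappa,m)\ge c\,dm$ for all large $d$ and all $m_0\le m\le d^p$.*

## 5. Discussion

On well-conditioned log-concave targets, the speed of order $1/d$ found by optimal scaling theory is the best order that density evaluations permit in the worst case, over any polynomial number of effective samples. The additional factor $\log d$ in the burn-in is also unavoidable, even for Gaussian targets with known mode. Only constant factors remain to be gained, and these are the subject of results such as the 0.234 rule. We do not claim that the RWM has the best constant.

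The picture differs from that for gradient queries, where non-Gaussian targets are harder than Gaussian ones by an unbounded factor [20]. With evaluations and fixed $\kappa$, the two classes have the same order of complexity. For the condition number and accuracy considered in [20], any gradient-based sampler which spends $d$ evaluations on each gradient therefore has a worst-case cost of larger order than the RWM.

The dependence on $\kappa$ for non-Gaussian targets is not settled here. Theorem 2 and [1] place it between $\sqrt\kappa$ and $\kappa$. Also, the exponent $1/20$ in Theorem 2 comes from crude estimates and has not been optimised.

## Appendix A. Proofs

In Sections A.1–A.3, $C$ denotes an absolute constant which may change from line to line, and $d$ is large in terms of $\kappa_0$. By (3),
$$\log d\le N\le2d^{1/40}\log d,\qquad\lambda^N\le d^{-1}. \tag{5}$$
We use the Gaussian Poincaré inequality $\|g-\mathbb Eg\|_{L^q}\le C_q\big\|\,\|\nabla g\|\,\big\|_{L^q}$, in which $C_2=1$ (see [9]). For $q=2$ it extends to vector-valued functions by summing over components. When derivatives are taken with respect to $W$ rather than $G$, the right-hand side gains a factor $(2/d)^{1/2}$.

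### A.1. Some preliminary results

Suppose that an algorithm observes $\xi_j=\langle G,M_j\rangle$, $j=1,\dots,k$, where $G$ is standard Gaussian in a Euclidean space of dimension at least $k$. We may assume that the $M_j$ are orthonormal. To arrange this, project each query off the earlier ones and normalise, replacing a redundant query by a new direction.

Let $\mathcal F_j$ be generated by the seed and $\xi_1,\dots,\xi_j$, and put $\mathcal F:=\mathcal F_k$. Write $\partial_M$ for the derivative in direction $M$. Part (a) below is the usual Gaussian conditioning argument, as in [3].

**Lemma 1.** (a) *The $\xi_j$ are independent $N(0,1)$ variables. Given $\mathcal F_j$, the vector $G-\sum_{i\le j}\xi_iM_i$ is standard Gaussian on the orthogonal complement of $M_1,\dots,M_j$.*

(b) *If $Y$ is a polynomial function of $G$ with values in a Euclidean space, then*
$$\mathbb E\big\|\mathbb E[Y\mid\mathcal F]-\mathbb EY\big\|^2\le\sum_{j=1}^k\mathbb E\big\|\mathbb E[\partial_{M_j}Y\mid\mathcal F]\big\|^2.$$

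*Proof.* Part (a) follows by induction, because $M_j$ is $\mathcal F_{j-1}$-measurable and orthogonal components of a standard Gaussian vector are independent.

By (a), given $\mathcal F_{j-1}$, the variable $\mathbb E[Y\mid\mathcal F_j]$ is a polynomial in $\xi_j$ with derivative $\mathbb E[\partial_{M_j}Y\mid\mathcal F_j]$. The one-dimensional Poincaré inequality bounds the second moment of the $j$th martingale increment by $\mathbb E\|\mathbb E[\partial_{M_j}Y\mid\mathcal F_j]\|^2$. By Jensen's inequality this can only increase when $\mathcal F_j$ is replaced by $\mathcal F$. Summing over $j$ gives (b). ∎

We return to the matrix $W$. The scalar Chebyshev polynomials satisfy $U_n(2\cos\theta)=\sin((n+1)\theta)/\sin\theta$ and have generating function $(1-zw+z^2)^{-1}$. Differentiating the matrix generating function with respect to $W$ gives
$$\partial_MU_n=\sum_{a+b=n-1}U_aMU_b. \tag{6}$$
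Define
$$\widehat W:=\mathbb E[W\mid\mathcal F],\qquad B_n:=\mathbb E[U_n\mid\mathcal F],\qquad s_n:=\operatorname{tr}U_n,\qquad\tau:=k/d,$$
$$\mathcal K[Y]:=\frac2d\sum_{j=1}^kM_jYM_j,\qquad K:=\mathcal K[I].$$
Extend $M_1,\dots,M_k$ to an orthonormal basis $(M_j)$ of the symmetric matrices. For symmetric $Y$, the sum $\sum_jM_jYM_j$ over the whole basis does not depend on the basis, and equals $\frac12((\operatorname{tr}Y)I+Y)$. Taking $Y=I$ gives
$$0\preceq K\preceq2I,\qquad\operatorname{tr}K=2\tau,\qquad\|K\|_F^2\le4\tau. \tag{7}$$
As a linear map on matrices, $\mathcal K=(2/d)\sum_{j\le k}M_j\otimes M_j$. It is self-adjoint. Since the $M_j\otimes M_j$ are orthonormal, its Hilbert–Schmidt norm satisfies
$$\|\mathcal K\|_{\rm HS}^2=4\tau/d. \tag{8}$$
Gaussian integration by parts in the coordinates $j>k$, together with (6), gives for $n\ge1$
$$\mathbb E[WU_n\mid\mathcal F]=\widehat WB_n+\sum_{a+b=n-1}\mathbb E\Big[\Big(\frac{s_a}dI+\frac1dU_a-\mathcal K[U_a]\Big)U_b\ \Big|\ \mathcal F\Big]. \tag{9}$$
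This is a conditional version of the Schwinger–Dyson, or master, equation of random matrix theory; compare [7]. Its trace in the case $k=0$ shows that
$$g_n:=\operatorname{tr}(WU_n)-\frac1d\sum_{a+b=n-1}\big(s_as_b+\operatorname{tr}(U_aU_b)\big)$$
has mean zero. Since $s_0=d$, we have $g_1=s_2-1$ and, for $n\ge2$,
$$g_n=s_{n+1}-s_{n-1}-\frac1d\sum_{\substack{a+b=n-1\\a,b\ge1}}s_as_b-\frac1d\sum_{a+b=n-1}\operatorname{tr}(U_aU_b). \tag{10}$$

**Lemma 2.** *Let $\Gamma:=\max_{n\le2N}\|U_n\|$. For each fixed $q\ge1$,*
$$\|\Gamma\|_{L^q}\le C_qN,\qquad\|s_n\|_{L^q}\le C_qN^4\quad(1\le n\le2N).$$

*Proof.* Let $t:=(\|W\|-2)_+$. We have $|U_n(w)|\le n+1$ on $[-2,2]$ and $|U_n(\pm2\cosh u)|\le(n+1)e^{nu}$ for $u\ge0$. Since $2\cosh u\ge2+u^2$, it follows that $\Gamma\le(2N+1)e^{2N\sqrt t}$. Moreover $2N\sqrt t\le1+N^2t\le1+\sqrt d\,t$, so the first bound follows from (2).

By (6), $\|\nabla s_n\|_F\le\sqrt d\,n\Gamma^2$. Hence $\|s_n-\mathbb Es_n\|_{L^q}\le C_qN^3$. Taking expectations in (10) now gives, for $2\le n<2N$,
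$$|\mathbb Es_{n+1}|\le|\mathbb Es_{n-1}|+\frac1d\sum_{\substack{a+b=n-1\\a,b\ge1}}|\mathbb Es_a|\,|\mathbb Es_b|+C_0N^3,$$
with $C_0$ absolute. Also $\mathbb Es_1=0$ and $\mathbb Es_2=1$. Induction gives $|\mathbb Es_n|\le(C_0+1)nN^3$: under this hypothesis the middle term is at most $CN^9/d$, which is less than 1 by (5). ∎

The next lemma is the central estimate. It shows that, whatever the algorithm does, the conditional means $B_n$ are nearly determined by $\widehat W$ and $K$, and that these two matrices nearly satisfy a family of trace identities. For $1\le n\le N$ define
$$R_n:=B_{n+1}-\widehat WB_n+KB_{n-1},$$
$$r_1:=\operatorname{tr}(\widehat W^2)-\operatorname{tr}K,\qquad r_n:=\operatorname{tr}(\widehat WB_n)-2\operatorname{tr}(KB_{n-1})\quad(n\ge2).$$

**Lemma 3.** *Suppose that $\tau\le N$, and let $u$ be an $\mathcal F$-measurable unit vector. For $1\le n\le N$,*
$$\mathbb E\|R_n\|_F+\mathbb E|r_n|+\mathbb E|u^\top(U_n-B_n)u|\le CN^9d^{-1/2}.$$

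*Proof.* Let $1\le a\le N$. By (6), $\|\partial_MU_a\|_F\le N\Gamma^2\|M\|_F$. By orthogonal invariance, $\mathbb EU_a=d^{-1}(\mathbb Es_a)I$. Lemmas 1(b) and 2 therefore give
$$\mathbb E\|B_a\|_F^2\le\frac{(\mathbb Es_a)^2}d+\frac{2k}dN^2\,\mathbb E\Gamma^4\le CN^7. \tag{11}$$
Conditionally on $\mathcal F$, the vector $u$ and the map $\mathcal K$ are fixed and $W$ is Gaussian. The conditional Poincaré inequality and (8) yield
$$\mathbb E|u^\top(U_a-B_a)u|^2\le\frac{CN^6}d,\qquad\mathbb E\|\mathcal K[U_a-B_a]\|_F^2\le\frac2d\cdot\frac{4\tau}d\,N^2\,\mathbb E\Gamma^4\le\frac{CN^7}{d^2}. \tag{12}$$
The first of these bounds the third term in the lemma. From (8), (11) and (12) we also obtain
$$\mathbb E\|\mathcal K[U_a]\|_F^2\le CN^8/d. \tag{13}$$

*The term $R_n$.* Substitute (9) into $B_{n+1}=\mathbb E[WU_n\mid\mathcal F]-B_{n-1}$. Since $d^{-1}s_0I-\mathcal K[U_0]=I-K$,
$$R_n=\frac1d\sum_{a+b=n-1}\mathbb E[U_aU_b\mid\mathcal F]+\sum_{\substack{a+b=n-1\\a\ge1}}\mathbb E\Big[\Big(\frac{s_a}dI-\mathcal K[U_a]\Big)U_b\ \Big|\ \mathcal F\Big].$$
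Using $\|U_b\|\le\Gamma$, $\|U_b\|_F\le\sqrt d\,\Gamma$, Lemma 2 and (13), we find that $\mathbb E\|R_n\|_F\le CN^6d^{-1/2}$.

*The term $r_n$.* Take the trace in (9). As $\mathcal K$ is self-adjoint, each term $\langle\mathcal K[U_a],U_b\rangle$ with $a=0$ or $b=0$ equals $\operatorname{tr}(KU_{n-1})$. There is one such term if $n=1$ and there are two if $n\ge2$. Hence
$$r_n=\mathbb E[g_n\mid\mathcal F]+\sum_{\substack{a+b=n-1\\a,b\ge1}}\Big(\langle\mathcal K[B_a],B_b\rangle+\mathbb E\big[\langle\mathcal K[U_a-B_a],U_b\rangle\mid\mathcal F\big]\Big).$$
By (8), (11) and (12), each summand has $L^1$ norm at most $CN^{15/2}d^{-1/2}$.

It remains to bound $\mathbb E[g_n\mid\mathcal F]$, which has mean zero. The scalar identity $(U_{n+1}-U_{n-1})(2\cos\theta)=2\cos((n+1)\theta)$ shows that the gradient of $s_{n+1}-s_{n-1}$ is $(n+1)U_n$. By Lemma 1(b), Bessel's inequality and (11),
$$\operatorname{var}\big(\mathbb E[s_{n+1}-s_{n-1}\mid\mathcal F]\big)\le\frac{2(n+1)^2}d\,\mathbb E\sum_{j=1}^k\langle B_n,M_j\rangle^2\le\frac{CN^9}d.$$
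This suffices for $n=1$. For $n\ge2$ there are two further terms in (10). The first has $L^2$ norm at most $CN^9/d$, by Lemma 2. The second has standard deviation at most $CN^5/d$, by the Poincaré inequality and the bound $\|\nabla\operatorname{tr}(U_aU_b)\|_F\le\sqrt d\,N\Gamma^3$. Conditioning does not increase variances, so the lemma follows. ∎

The final preliminary result is a finite-dimensional form of Carleman's inequality; see [15].

**Lemma 4.** *For any complex $d\times d$ matrix $T$, the adjugate of $I+T$ satisfies*
$$\|\operatorname{adj}(I+T)\|\le\exp\big(\tfrac12+\operatorname{Re}\operatorname{tr}T+\tfrac12\|T\|_F^2\big).$$

*Proof.* The left-hand side is the product of the $d-1$ largest singular values of $I+T$. Apply $t\le e^{(t^2-1)/2}$ to each of them, and use $\|I+T\|_F^2=d+2\operatorname{Re}\operatorname{tr}T+\|T\|_F^2$. ∎

### A.2. Proof of Proposition 1

Work on $\Omega$, where $\|A^{-1}\|\le2N^2$. The set $S_W$ is invariant under positive scaling, so we may take $X\sim N(0,A^{-1})$ given $W$. For $0\le n\le N$ put $T_n:=d^{-1}X^\top U_nX$. Its conditional mean is $d^{-1}\operatorname{tr}(A^{-1}U_n)$, and its conditional variance is
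$$2d^{-2}\|A^{-1}U_n\|_F^2\le8N^4\Gamma^2/d.$$
The Chebyshev recurrence gives
$$A\sum_{j=0}^N\lambda^jU_j=I-\lambda^{N+1}U_{N+1}+\lambda^{N+2}U_N.$$
By (5), the conditional mean is therefore within $4N^2\Gamma^2/d$ of $d^{-1}\sum_{j\le N}\lambda^j\operatorname{tr}(U_jU_n)$.

In the product formula $U_jU_n=\sum_{i=0}^{j\wedge n}U_{j+n-2i}$, the term $U_0$ occurs exactly when $j=n$. Thus $d^{-1}\sum_{j\le N}\lambda^j\operatorname{tr}(U_jU_n)-\lambda^n$ is a sum of at most $(N+1)^2$ terms, each bounded by some $|s_a|/d$ with $1\le a\le2N$. Lemma 2 now gives
$$\mathbb E\big[\mathbf 1_\Omega|T_n-\lambda^n|\big]\le CN^3d^{-1/2}.$$
When $T_0\ge\frac12$,
$$|\hat X^\top U_n\hat X-\lambda^n|=|T_n/T_0-\lambda^n|\le2|T_n-\lambda^n|+2|T_0-1|.$$
By Markov's inequality, $\mathbb P(\Omega\cap\{X\notin S_W\})\le CN^4d^{-1/2}/\delta$, which tends to 0. Since $\mathbb P(\Omega)\to1$, the proposition follows. ∎

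### A.3. Proofs of Proposition 2, Theorem 2 and Corollary 1

*Proof of Proposition 2.* By adding queries we may assume that $k=\lfloor c\,d\sqrt\kappa\log d\rfloor$. Then $1\le\tau\le N$ for large $d$. Put $u:=\hat X$, and let $\mathcal E$ be the event on which
$$\|\widehat W\|_F^2\le4\tau,\qquad\max_{n\le N}\|B_n\|\le N^2,\qquad\sum_{n=1}^N\big(\|R_n\|_F+|r_n|+|u^\top(U_n-B_n)u|\big)\le\delta.$$
The first condition fails with probability at most $2/k$, since $\|\widehat W\|_F^2=(2/d)\sum_j\xi_j^2$. The second fails with probability at most $C/N$, since $\|B_n\|\le\mathbb E[\Gamma\mid\mathcal F]$. By Lemma 3, the third fails with probability at most $CN^{10}d^{-3/10}$. Hence $\mathbb P(\mathcal E)\to1$ by (5).

Suppose that $\mathcal E$ occurs and that $X\in S_W$. We derive a contradiction by a deterministic argument.

*Step 1: the generating function is nearly the inverse of a quadratic.* For complex $z$ put
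$$P(z):=I-z\widehat W+z^2K,\qquad B(z):=\sum_{n=0}^Nz^nB_n.$$
The matrix $P(z)$ has the same form as the one in the Ihara–Bass formula [2]. Since $B_0=I$ and $B_1=\widehat W$,
$$P(z)B(z)-I=\sum_{n=1}^{N-1}z^{n+1}R_n+z^{N+1}(KB_{N-1}-\widehat WB_N)+z^{N+2}KB_N.$$
For $|z|\le\lambda$, the right-hand side has Frobenius norm at most $2\delta$, by (5) and (7). Also $\|B(z)\|\le2N^3$. Therefore $P(z)$ is invertible and
$$\|P(z)^{-1}-B(z)\|_F\le CN^3\delta,\qquad|z|\le\lambda. \tag{14}$$
The definitions of $\mathcal E$ and $S_W$ give $|u^\top B(z)u-\sum_{n=0}^N(\lambda z)^n|\le2\delta$. Consequently
$$\big|(1-\lambda z)\,u^\top P(z)^{-1}u-1\big|\le CN^3\delta,\qquad|z|\le\lambda. \tag{15}$$

*Step 2: a normalised determinant is nearly constant.* Define
$$D(z):=\exp(z\operatorname{tr}\widehat W-\tau z^2)\det P(z).$$
Then $D(0)=1$, and $D$ has no zero in $|z|\le\lambda$. As $\operatorname{tr}K=2\tau$,
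$$\frac{D'(z)}{D(z)}=\operatorname{tr}\big(P(z)^{-1}(2zK-\widehat W)\big)+\operatorname{tr}\widehat W-z\operatorname{tr}K.$$
By (14), replacing $P(z)^{-1}$ by $B(z)$ changes the right-hand side by at most $CN^3\delta\sqrt\tau$. After this replacement it equals
$$-\sum_{n=1}^Nz^nr_n+2z^{N+1}\operatorname{tr}(KB_N),$$
which has modulus at most $2\delta$. Integrating from 0 gives
$$|D(z)-1|\le CN^4\delta,\qquad|z|\le\lambda. \tag{16}$$

*Step 3: three circles.* Consider the entire function
$$\Psi(z):=(1-\lambda z)\exp(z\operatorname{tr}\widehat W-\tau z^2)\;u^\top\operatorname{adj}(P(z))\,u-1,$$
and let $\Psi^*(r):=\max_{|z|=r}|\Psi(z)|$. We estimate this maximum at three radii.

For $|z|\le\lambda$ we have $\Psi(z)=(1-\lambda z)D(z)\,u^\top P(z)^{-1}u-1$. By (15), (16) and (5),
$$\Psi^*(\lambda)\le CN^4\delta\le d^{-1/11}.$$

Next, $\Psi(1/\lambda)=-1$, so $\Psi^*(1/\lambda)\ge1$.

Finally let $|z|=e/\lambda$, and apply Lemma 4 with $T=-z\widehat W+z^2K$. Here $\|T\|_F\le4\sqrt\tau|z|^2$ and $\operatorname{tr}T+z\operatorname{tr}\widehat W-\tau z^2=\tau z^2$. Hence
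$$|\Psi(z)|\le1+(1+e)\exp\big(\tfrac12+\tau|z|^2+8\tau|z|^4\big)\le\exp(10\tau|z|^4),$$
and so $\log\Psi^*(e/\lambda)\le546\,\tau\lambda^{-4}$.

Hadamard's theorem states that $\log\Psi^*(r)$ is convex in $\log r$. At the radii $\lambda<1/\lambda<e/\lambda$ it gives
$$0\le\Big(1+2\log\frac1\lambda\Big)\log\Psi^*\Big(\frac1\lambda\Big)\le\log\Psi^*(\lambda)+2\log\Big(\frac1\lambda\Big)\log\Psi^*\Big(\frac e\lambda\Big).$$
Since $\log(1/\lambda)\le(1-\lambda)/\lambda$, the three estimates and (3) imply that
$$\tau\ge\frac{\lambda^5\log d}{12012\,(1-\lambda)}\ge2\cdot10^{-5}\lambda^5\sqrt\kappa\log d.$$
This contradicts the choice of $c$. Thus $\mathbb P(X\in S_W)\le\mathbb P(\mathcal E^c)\to0$. ∎

*Proof of Theorem 2.* On $\Omega$, the error of the algorithm on the target $\pi_W$ is at least $\pi_W(S_W)-\mathbb P(X\in S_W\mid W)$. By Propositions 1 and 2, the integral of this quantity over $\Omega$ tends to 1, uniformly in $\kappa$ and in the algorithm. Some $W$ in $\Omega$ therefore gives the required target. ∎

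*Proof of Corollary 1.* The lower bound is Theorem 2. For the upper bound, $V(y+e_i)-V(y-e_i)=2(Hy)_i$, so a product $Hy$ costs $2d$ evaluations. By [5, Appendix B], $O(\sqrt\kappa\log(\kappa d/\varepsilon))$ such products suffice to sample any target in $\mathcal G_d(\kappa)$ with error at most $\varepsilon$. The method applies a polynomial approximation of $H^{-1/2}$ to a standard Gaussian vector. ∎

### A.4. Proof of Proposition 3

Constants in this subsection may depend on $\kappa$ and $p$. Let $\pi_J$ be the target defined by (4), and put
$$L:=d^{-1/2}\sup|\langle J,u_1\otimes\cdots\otimes u_{2p}\rangle|,$$
where the supremum is over unit vectors. A union bound over a $1/(4p)$-net of each sphere gives $\mathbb EL\le C$. As $L$ is $d^{-1/2}$-Lipschitz in $J$, Gaussian concentration provides a constant $L_0$ such that the event $\Omega':=\{L\le L_0\}$ satisfies
$$\mathbb P(\Omega'^c)\le e^{-d/2},\qquad\mathbb E[L\mathbf 1_{\Omega'^c}]\to0.$$

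On $\Omega'$, the function $h$, its gradient and its Hessian are bounded in norm by a constant on the unit sphere. Since $V$ is homogeneous of degree two, $\|\nabla^2V-\sqrt\kappa I\|\le C\beta$ away from the origin when $\beta\le1$. We fix $\beta$ so small that $\pi_J\in\mathcal C_d(\kappa)$ on $\Omega'$.

*The target favours large values of $h$.* Let $X\sim\pi_J$, and suppose first that $\Omega'$ occurs. Given $\hat X$, the variable $\|X\|^2$ is a $\chi^2_d$ variable divided by a number at most $\kappa$. Hence $\mathbb E[\|X\|^{2p}\mid\hat X,J]\ge(d/\kappa)^p$.

The target is centred, because $V$ is even, and $V(x)-\frac12\|x\|^2$ is convex. The Brascamp–Lieb moment inequality [4, Theorem 5.1] then bounds the $2p$th moment of $v^\top X$, for any unit vector $v$, by that of $N(0,1)$. Together these facts give $\mathbb E[(v^\top\hat X)^{2p}\mid J]\le Cd^{-p}$. Taking $v$ to be an independent copy of $\hat X$, we obtain
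$$\|\pi_J\varphi\|^2\le Cd^{-p}\quad\text{on }\Omega'. \tag{17}$$

For every $J$, integrating out the radius shows that $\hat X$ has density proportional to $e^{\beta dh}$ on the sphere. Gaussian integration by parts in $J$, followed by (17), gives
$$\mathbb E[\pi_Jh]=d^{-1/2}\,\mathbb E\langle J,\pi_J\varphi\rangle=\beta\big(1-\mathbb E\|\pi_J\varphi\|^2\big)\to\beta. \tag{18}$$

Now suppose that an algorithm with $k$ evaluations has an output $\mu$ satisfying (1) on $\mathcal C_d(\kappa)$, where $m\le d^p$. On $\Omega'$ apply (1) to $f=h/L_0$, and off $\Omega'$ use $|h|\le L$. With (18), this shows that for a suitable $m_0$, all $m\ge m_0$ and all large $d$,
$$\mathbb E[\mu h]\ge\beta/2. \tag{19}$$

*The output is spread over many directions.* Let $f_Z(x):=\cos(Z^\top\hat x)$, with $Z\sim N(0,I)$ independent of everything else. Then $\mathbb E_Z[f_Z(x)f_Z(y)]=e^{-1}\cosh(\hat x^\top\hat y)$. Expanding the hyperbolic cosine,
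$$\mathbb E_Z(\mu f_Z-\pi_Jf_Z)^2=\frac1e\sum_{j\ge0}\frac1{(2j)!}\Big\|\int\hat x^{\otimes2j}\,\mathrm d(\mu-\pi_J)\Big\|^2\ge\frac{\|\mu\varphi-\pi_J\varphi\|^2}{e\,(2p)!}.$$
On $\Omega'$ use (1) and (17), and off $\Omega'$ use $\|\mu\varphi\|\le1$. Since $m\le d^p$, we obtain
$$\mathbb E\|\mu\varphi\|^2\le C/m. \tag{20}$$

*Conclusion.* An evaluation of $V$ at $y\ne0$ is equivalent to the linear query $\langle J,\varphi(y)\rangle$. By Lemma 1(a), $\widehat J:=\mathbb E[J\mid\mathcal F]$ satisfies $\mathbb E\|\widehat J\|^2\le k$; this is trivial if $k$ exceeds the dimension of the tensor space. As $\mu$ is $\mathcal F$-measurable, (19), (20) and the Cauchy–Schwarz inequality give
$$\frac\beta2\le\mathbb E[\mu h]=d^{-1/2}\,\mathbb E\langle\widehat J,\mu\varphi\rangle\le\Big(\frac{Ck}{dm}\Big)^{1/2}.$$
Hence $k\ge c\,dm$. ∎

### A.5. Proof of Theorem 1

*Upper bounds.* We use the following consequences of [1, Theorems 1 and 49]. Let $\pi\in\mathcal C_d(\kappa)$ and $\sigma=\varsigma(\kappa d)^{-1/2}$, with $\varsigma$ in a compact subset of $(0,\infty)$. There is a constant $C$, depending only on that subset, such that:

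1. the RWM has spectral gap $\gamma\ge1/(C\kappa d)$;
2. started from $N(0,\kappa^{-1}I)$, whose density with respect to $\pi$ is at most $\kappa^{d/2}$, the RWM is within $\varepsilon$ of $\pi$ in total variation after $C\kappa d\log(2\kappa d/\varepsilon)$ iterations.

The second statement gives the upper bound in (a).

For (b), run the chain until its law is within $1/(8m)$ of $\pi$, and let $\mu$ be the empirical measure of the next $n=\lceil4m/\gamma\rceil$ states. For a stationary reversible chain and $|f|\le1$, the mean squared error is at most $2/(n\gamma)\le1/(2m)$. The lack of stationarity adds at most $4/(8m)$. Thus (1) holds, and the number of evaluations is $O(d\log(dm)+dm)=O(d(m+\log d))$.

*Lower bounds.* Since $\mathcal G_d(\kappa)\subset\mathcal C_d(\kappa)$, Theorem 2 gives the lower bound in (a).

For (b), apply (1) with $m\ge4$ to $f=2\cdot\mathbf 1_S-1$, for an arbitrary measurable set $S$. This shows that a point drawn from $\mu$ has error at most $1/4$. Hence $Q_d(\kappa,m)\ge c\,d\log d$ for large $d$, which proves the claim when $m<m_0$. When $m\ge m_0$, Proposition 3 also gives $Q_d(\kappa,m)\ge c\,dm$. Averaging the two bounds completes the proof. ∎
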